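# Scenario-based Stochastic MPC with an arbitrary model: guarantees on the true linear plant from the depth of the excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario-based Model Predictive Control certifies chance constraints from samples of the uncertainty. If the dynamics are unknown, only the residuals of a model can be sampled, and their distribution changes when a new controller closes the loop. We show that for linear plants this effect is controlled by one number, the halfspace depth $\alpha$ of the input constraint set under the distribution of the experimental inputs. Assume independent experiments with randomized inputs, convex constraints and $\alpha>0$. Then the ordinary scenario program, built on any causal linear model, returns an affine output feedback policy whose violation probability on the true plant obeys the Campi–Garatti bound with $\varepsilon$ replaced by $\alpha\varepsilon$. No prior, bound or moment condition on the dynamics or the noise is needed. If the dynamics can vary between experiments, the resulting sample size is of optimal order, in the worst case, among all methods that match the cost of robust design. If the dynamics are fixed and the inputs bounded, logarithmically many additional experiments of arbitrarily small amplitude replace the factor $1/\alpha$ by a data-driven margin. For measured states and i.i.d. matrices and disturbances, we also obtain probabilistic recursive feasibility from a single closed-loop trajectory that surrounds the operating region.

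## I. Introduction

Model Predictive Control (MPC) enforces constraints on the predictions of a model, whereas the user needs them to hold on the plant. When the model comes from data, neither its error nor the law of the disturbance is known, and a recorded trajectory does not separate the two.

Robust MPC [1], [2] starts from a set that contains the uncertainty. Stochastic MPC for identified systems is less conservative, but relies on information of a similar kind. Recent schemes use a known law for bounded disturbances [3], a set containing the parameters [4], such a set together with sub-Gaussian noise [5], or an ambiguity radius derived from concentration inequalities [6].

The scenario approach [7]–[9] needs only samples. With $d$ decision variables, order $(d+\ln\frac1\beta)/\varepsilon$ scenarios give violation probability $\varepsilon$ with confidence $1-\beta$. It has been applied to MPC with known dynamics [10], to dynamics whose matrices can be sampled [11], and to data-enabled predictive control [12]. Micheli and Lygeros [13] treat approximately known dynamics by sampling models and reconstructing disturbances from recorded trajectories. Their guarantee is relative to the distribution of the sampled models, for instance a bootstrap. Moreover, their policy feeds back a disturbance whose reconstruction requires the unknown matrices. A guarantee for an implementable controller on the true plant is thus left open.

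The obstacle is that the residuals of an inexact model depend on the input. Recent distribution-free certificates require the calibration data to have the law met in operation [14], [15]. Methods that allow a shift need a density ratio [16], or a bound on how fast the law of the error changes [17], [18]. A density ratio generally does not exist for a deterministic policy.

We show that linearity of the plant and convexity of the constraints make this information unnecessary. What matters is the Tukey depth $\alpha$ [19] of the admissible inputs within the excitation, which does not depend on the plant.

1. For independent randomized experiments and any causal linear model, $\frac{2}{\alpha\varepsilon}(d+\ln\frac1\beta)$ experiments certify an optimized affine output feedback policy on the true plant (Theorem 6).
2. If the dynamics may be redrawn in each experiment, this order is necessary for every excitation law and every method that matches the cost of robust design. The bound itself is sharp for $\varepsilon<1/d$ (Theorem 7).
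3. If the dynamics are fixed and the inputs bounded, a margin computed from weak probing reduces the overhead in experiments to an additive logarithmic term (Theorem 9).
4. If the state is measured and the matrices and disturbances are i.i.d., the observed depth of the operating region in one closed-loop trajectory certifies probabilistic recursive feasibility (Theorem 10).

To our knowledge this role of depth is new. The closest idea we know is that of Nemirovski and Shapiro [20], who use convexity in the uncertainty to justify sampling from an amplified version of a known distribution. Our averaging step is the Markov argument of [13], applied to the experimental input.

Section II states the problem and Section III recalls the case of an exact model. Section IV contains the results, Section V an example, and Section VI the conclusions.

## II. Problem formulation

Over a horizon $T$, stack the inputs as $u=(u_0,\dots,u_{T-1})\in\mathbb R^p$ and the outputs as $y=(y_1,\dots,y_T)\in\mathbb R^q$, with $p=mT$ and $q=nT$. The plant is
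$$y=\xi+Gu,\tag{1}$$
where $G$ is block lower triangular and $\omega=(\xi,G)$ has an arbitrary unknown law $\mathbb P$. This covers
$$x_{k+1}=A_kx_k+B_ku_k+\eta_k,\qquad y_k=C_kx_k+\nu_k,$$
with any state dimension and any exogenous joint law of the matrices, the noises and $x_0$. We say that the dynamics are *fixed* if $G$ is deterministic.

**Assumption 1 (Data).** We observe $N$ experiments $(v^i,y^i)$ with $y^i=\xi^i+G^iv^i$. The pairs $(\omega^i,v^i)$ are i.i.d. with law $\mathbb P\otimes\mu$, where $\mu$ is the excitation law. The controller is applied to a new, independent draw of $\omega$.

The model is any block lower triangular matrix $\hat G$ chosen independently of these experiments. With $D=G-\hat G$, its residual is
$$r=y-\hat Gu=\xi+Du.$$
We use the policies
$$u=\Gamma+\Lambda r,\tag{2}$$
with $\Lambda$ strictly block lower triangular. Then $u_k$ depends only on $y_1,\dots,y_k$ and earlier inputs, so (2) can be implemented without knowing the plant. For an exact model, this is the disturbance or purified output feedback of [2], [21].

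The decision $s$ lies in a closed convex set $S\subseteq\mathbb R^d$. It collects the free entries of $\Gamma$ and $\Lambda$ and any auxiliary variables. The cost is $c^\top s$; other convex costs that do not depend on the $N$ experiments can be written in epigraph form. The constraint is $f(s,y,u)\le0$, with $f$ real valued. If $(y^s(\omega),u^s(\omega))$ is the trajectory of the closed loop (1)–(2), the *true violation probability* is
$$V(s)=\mathbb P\{f(s,y^s(\omega),u^s(\omega))>0\}.$$
Our goal is a decision with $V(s)\le\varepsilon$, with confidence $1-\beta$, where $\varepsilon,\beta\in(0,1)$. In terms of the residual, the constraint function is
$$g(s,r)=f\big(s,\ r+\hat G(\Gamma+\Lambda r),\ \Gamma+\Lambda r\big).$$

**Assumption 2 (Convexity and input constraints).** The function $g$ is convex in $s$ for each $r$, and convex in $r$ for each $s$. There is a nonempty set $U\subseteq\mathbb R^p$ such that $f(s,y,u)\le0$ implies $u\in U$.

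The first part holds whenever $f$ is convex. The second says that the input limits are among the constraints; the output constraints may be softened by slack variables. Note that the true closed loop involves $(I-\Lambda D)^{-1}$, so the true constraint is in general not convex in $s$.

## III. Background: Scenario MPC with an exact model

From the residuals $r^i=y^i-\hat Gv^i$ we form the *Scenario Program* (SP)
$$\min_{s\in S}\ c^\top s\qquad\text{s.t.}\quad g(s,r^i)\le0,\quad i=1,\dots,N.\tag{3}$$
We call it *well posed* if it has a unique solution $s^\star$ for every finite set of scenarios. Define
$$\mathcal B_{N,d}(\varepsilon)=\sum_{i=0}^{d-1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}.$$

**Theorem 3 ([8], [9]).** *Let $r,r^1,\dots,r^N$ be i.i.d. with $N\ge d$, let $g$ be convex in $s$, and let (3) be well posed. Put $\hat V(s)=\Pr\{g(s,r)>0\}$. Then*
$$\Pr\{\hat V(s^\star)>\varepsilon\}\le\mathcal B_{N,d}(\varepsilon).$$
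*The right-hand side is at most $\beta$ if $N\ge\frac2\varepsilon(d+\ln\frac1\beta)$.*

For an exact model we have $r=\xi$ and $\hat V=V$, which is the setting of [10]. In general
$$\hat V(s)=\Pr\{g(s,\xi+Dv)>0\},\qquad V(s)=\mathbb P\{g(s,\xi+Du^s(\omega))>0\},\tag{4}$$
and Theorem 3 says nothing about $V$. In Section V we give an example with $V(s^\star)=1$ for every $N$.

## IV. Scenario-based Stochastic MPC with an arbitrary model

### A. Scenario program

We leave the SP (3) unchanged. The *halfspace depth* of $U$ under $\mu$ is
$$\alpha=\alpha(U)=\inf_{u\in U}\ \inf_{b\in\mathbb R^p}\ \mu\{v:\ b^\top(v-u)\ge0\}.\tag{5}$$
Thus every closed halfspace that meets $U$ receives the experimental input with probability at least $\alpha$. The first lemma passes from a random input to all admissible inputs at once.

**Lemma 4.** *Let $(\omega,v)\sim\mathbb P\otimes\mu$ and let $R\subseteq\mathbb R^q$ be closed and convex. Then*
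$$\alpha\,\mathbb P\{\exists u\in U:\ \xi+Du\notin R\}\le\Pr\{\xi+Dv\notin R\}.$$

*Proof.* We may assume $R\neq\emptyset$. The event on the left is open in $\omega$, hence measurable. Fix $\omega$ in this event and $u\in U$ with $\xi+Du\notin R$. By separation, there is $e\in\mathbb R^q$ with
$$e^\top(\xi+Du)>\sup_{r\in R}e^\top r.$$
Every $v$ with $(D^\top e)^\top(v-u)\ge0$ then satisfies $\xi+Dv\notin R$. By (5), these $v$ have $\mu$-measure at least $\alpha$. Integrating over $\omega$ proves the claim. ∎

The second lemma closes the loop. It is needed because the policy is fed with residuals of a new law, so we do not know beforehand that its inputs lie in $U$.

**Lemma 5.** *Under Assumption 2, fix $s$ and $\omega$, and suppose that $g(s,\xi+Du)\le0$ for all $u\in U$. Then $f(s,y^s(\omega),u^s(\omega))\le0$.*

*Proof.* Let $F(u)=\Gamma+\Lambda(\xi+Du)$. For $u\in U$, the inequality $g(s,\xi+Du)\le0$ says that $f$ is nonpositive at a point whose input is $F(u)$. Hence $F(U)\subseteq U$.

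The matrix $\Lambda D$ is strictly block lower triangular, so it is nilpotent. Therefore $u^s(\omega)$ is the unique fixed point of $F$, and iterating $F$ from any point reaches it in finitely many steps. Starting in $U$ shows that $u^s(\omega)\in U$. The hypothesis now gives
$$f(s,y^s(\omega),u^s(\omega))=g(s,\xi+Du^s(\omega))\le0.\qquad∎$$

Let $J_\infty=\inf\{c^\top s:\ s\in S,\ \hat V(s)=0\}$ be the cost of robust design, that is, of the best decision that is feasible for almost every residual. The main result is the following.

**Theorem 6.** *Let Assumptions 1 and 2 hold with $\alpha>0$. For every law $\mathbb P$ and every model $\hat G$,*
$$V(s)\le\hat V(s)/\alpha\qquad\text{for all }s\in S.\tag{6}$$
*If (3) is well posed and $N\ge d$, then $c^\top s^\star\le J_\infty$ almost surely, and*
$$\Pr\{V(s^\star)>\varepsilon\}\le\mathcal B_{N,d}(\alpha\varepsilon).\tag{7}$$
*In particular, the true closed loop satisfies the chance constraint with confidence $1-\beta$ if*
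$$N\ge\frac{2}{\alpha\varepsilon}\Big(d+\ln\frac1\beta\Big).\tag{8}$$

*Proof.* The set $R_s=\{r:g(s,r)\le0\}$ is closed and convex. Lemmas 5 and 4 give
$$V(s)\le\mathbb P\{\exists u\in U:\ \xi+Du\notin R_s\}\le\hat V(s)/\alpha .$$
Hence $V(s^\star)>\varepsilon$ implies $\hat V(s^\star)>\alpha\varepsilon$. The residuals $r^i$ are i.i.d., so Theorem 3 gives (7) and (8). Finally, each $s$ with $\hat V(s)=0$ is almost surely feasible for (3). Applying this to a minimizing sequence gives the cost bound. ∎

The accuracy of the model therefore affects the cost and the feasibility of (3), but plays no part in the validity of the certificate. We note three consequences.

- Inequality (6) holds for all $s$. Any other certificate for $\hat V$, such as one for discarded scenarios, also transfers to the true plant.
- Lemma 4 is simultaneous over $U$. A convex residual set calibrated on the experiments remains valid, up to the factor $1/\alpha$, under every controller with inputs in $U$, including nonlinear ones.
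- Suppose each experiment is run on a plant with a newly drawn parameter $\vartheta$. Taking $\varepsilon=\varepsilon_1\varepsilon_2$ and applying Markov's inequality as in [13] gives the nested chance constraint of that paper, although no $\vartheta$ is ever identified.

### B. Choice of the excitation

If $U$ lies in a Euclidean ball of radius $\rho$ and $\mu$ is Gaussian with the same center and covariance $\sigma^2I$, then $\alpha\ge\Phi(-\rho/\sigma)$, where $\Phi$ is the normal distribution function. The choice $\sigma=\rho$ gives $\alpha>0.158$ in every dimension.

If $U=[-1,1]^p$ and the entries of $v$ are independent standard Cauchy variables, then $b^\top v$ is Cauchy with scale $\|b\|_1$. This gives $\alpha=1/4$ for every horizon; see also [22].

Depth over a box does require large inputs. Suppose $\mu$ is supported on $[-h,h]^p$. Averaging $\mu\{v:u^\top v\ge p\}$ over the vertices $u$ of $[-1,1]^p$ and using Hoeffding's inequality gives
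$$\alpha([-1,1]^p)\le e^{-p/(2h^2)}.\tag{9}$$

Weaker excitation can be used at the price of conservatism. Let $U\subseteq\lambda U_0$ with $U_0=-U_0$ and $\lambda\ge1$, and impose $g(s,\pm\lambda r^i)\le0$ in (3). For $w\in U_0$,
$$\xi+D\lambda w=\tfrac{\lambda+1}{2\lambda}\,\lambda(\xi+Dw)+\tfrac{\lambda-1}{2\lambda}\,(-\lambda)(\xi-Dw)$$
is a convex combination. Lemma 4 for $U_0$, followed by Lemma 5, therefore gives (7) with $\alpha(U_0)$ in place of $\alpha(U)$.

Finally, a measured initial state that is randomized independently of $\omega$ can be treated as an extra leading block of the input. The policy fixes this block to the current state, and the proofs are unchanged.

### C. Optimality of the sample complexity

The factor $1/\alpha$ cannot be removed by a better analysis or a better algorithm. Since $\alpha(U)$ is an infimum over the points of $U$, we state this for a single input.

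**Theorem 7.** *Let $\mu$ be any law on $\mathbb R^p$, let $u^\circ\in\mathbb R^p$ and $d\ge1$, and put $\alpha=\alpha(\{u^\circ\})$. Each of the following holds for some well-posed problem with $d$ decision variables and $n=d$ outputs that satisfies Assumption 2 with $U=\{u^\circ\}$. The data are as in Assumption 1, and $\mathbb P$ ranges over all laws in (1).*

*(i) For all $N\ge d$ and $\varepsilon<1/d$,*
$$\sup_{\mathbb P}\ \Pr\{V(s^\star)>\varepsilon\}=\mathcal B_{N,d}(\alpha\varepsilon).$$

*(ii) Let $\varepsilon\le1/16$ and $\beta\le1/4$. Suppose a possibly randomized method maps $N$ experiments to $\hat s\in S$ so that, for every $\mathbb P$, both $V(\hat s)\le\varepsilon$ and $c^\top\hat s\le J_\infty$ hold with probability at least $1-\beta$. Then*
$$\alpha N\ge\frac{d+\ln(1/\beta)}{64\,\varepsilon}.$$
*In particular, no such method exists if $\alpha=0$.*

*Proof.* Fix $\iota>0$ and choose $b$ with $\mu\{b^\top(v-u^\circ)\ge0\}<\alpha+\iota$. For all sufficiently small $t>0$ outside a countable set, the function $\ell(v)=1+b^\top(v-u^\circ)/t$ satisfies
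$$\ell(u^\circ)=1,\qquad\mu\{\ell=0\}=0,\qquad a:=\mu\{\ell>0\}\in[\alpha,\alpha+\iota).$$
In both parts we take $\hat G=0$, $\Gamma=u^\circ$, $\Lambda=0$ and the cost $\sum_js_j$. Our plants have $y_k=0$ for $k<T$, so $y_T$ may be any affine function of $u$. Let $\tau$ be uniform on $[0,1]$ and let $I$ be independent and uniform on $\{1,\dots,d\}$. Let $e_j$ be the coordinate vectors, and let $K>1$. The factor $K^\tau$ below hides the magnitude of $\ell(v)$, so that only its sign is informative.

*(i)* Take $S=[0,\infty)^d$ and
$$f=\max\{\max_j(y_{T,j}-s_j),\ \|u-u^\circ\|\}.$$
The unique solution of (3) is $s^\star_j=\max\{0,\max_iy^i_{T,j}\}$. For the plant $y_T=K^\tau\ell(u)e_I$ we have $V(s)=\frac1d\sum_j\Pr\{K^\tau>s_j\}$.

Let $\tau_j^{\max}$ be the largest $\tau^i$ among the experiments with $I^i=j$ and $\ell(v^i)>0$, or zero if there are none. Put $Y_j=(1-\tau_j^{\max})/d$. For fixed $(v^i,\tau^i,I^i)_{i\le N}$, we have $V(s^\star)\to\sum_jY_j$ as $K\to\infty$.

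For $t_1,\dots,t_d\in[0,1/d)$, the events $\{I=j,\ \tau\ge1-dt_j,\ \ell(v)>0\}$ are disjoint and have probabilities $at_j$. Hence
$$\Pr\{Y_j>t_j\text{ for all }j\}=\Big(1-a\sum_jt_j\Big)^N.$$
On this cube $Y$ therefore has density $\frac{N!}{(N-d)!}a^d(1-a\sum_jt_j)^{N-d}$. Since $\varepsilon<1/d$,
$$\Pr\Big\{\sum_jY_j\le\varepsilon\Big\}=\int_0^{a\varepsilon}\frac{N!\,x^{d-1}(1-x)^{N-d}}{(d-1)!\,(N-d)!}\,dx=1-\mathcal B_{N,d}(a\varepsilon).$$
By Fatou's lemma, the supremum in (i) is at least $\mathcal B_{N,d}(a\varepsilon)$. Now let $\iota\to0$. The reverse inequality is (7), and is trivial if $\alpha=0$.

*(ii)* Take $S=[0,1]^d$ and
$$f=\max\{\max_j(1-s_j)y_{T,j},\ \|u-u^\circ\|\}.$$
Assumption 2 holds. The SP has a unique solution, with $s_j^\star=1$ if some $y^i_{T,j}>0$ and $s_j^\star=0$ otherwise.

For $E\subseteq\{1,\dots,d\}$, define a plant as follows. With probability $1-8\varepsilon$ its output is zero. Otherwise it is *active*, and
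$$y_T=K^\tau\ell(u)e_I\ \text{ if }I\in E,\qquad y_T=-K^\tau e_I\ \text{ if }I\notin E.$$
The indicator vector of $E$ has $\hat V=0$, so $J_\infty\le|E|$. Also
$$V(s)=\frac{8\varepsilon}{d}\,|\{j\in E:s_j<1\}|.$$
Put $\hat E=\{j:\hat s_j=1\}$. If the method succeeds, then $|E\setminus\hat E|\le d/8$ and $|\hat E|\le|E|$, so $|E\triangle\hat E|\le d/4$.

Consider modified data in which $\ell(v^i)$ is replaced by its sign. Given $v$, the variable $\log_K(K^\tau|\ell(v)|)$ is uniform on $[0,1]$ shifted by $\log_K|\ell(v)|$. The modification therefore changes the law of one experiment, in total variation, by at most
$$\delta_K=\int\min\{1,|\log_K|\ell(v)||\}\,\mu(dv).$$
By dominated convergence, $\delta_K\to0$. On the modified data, the method has $\Pr\{|E\triangle\hat E|>d/4\}\le\beta+N\delta_K$ for every $E$.

Now draw $E$ uniformly at random. Say that experiment $i$ *reveals* the index $I^i$ if it is active and $\ell(v^i)>0$. The number $X$ of revealing experiments is binomial with parameters $N$ and $8\varepsilon a$.

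Condition on all $v^i,\tau^i,I^i$, on which experiments are active, on the randomness of the method, and on the membership in $E$ of the revealed indices. This determines the modified data, and hence $\hat E$. The remaining memberships are independent fair bits. With probability at least $1/2$, the set $\hat E$ is wrong on at least half of them. If $X<d/2$, this means more than $d/4$ errors. Letting $K\to\infty$, we obtain
$$\Pr\{X<d/2\}\le2\beta .$$

Markov's inequality gives $\frac12\le\Pr\{X\ge d/2\}\le16\varepsilon aN/d$. Since $8\varepsilon a\le\frac12$, we also have
$$e^{-16\varepsilon aN}\le\Pr\{X=0\}\le2\beta\le\sqrt\beta .$$
Thus $32\,\varepsilon aN\ge\max\{d,\ln\frac1\beta\}$, and letting $\iota\to0$ completes the proof. ∎

Some condition on the cost is needed in (ii), to exclude methods that always return the most cautious decision. In our construction $|E|$ is also the least cost with $V(s)=0$ on the true plant, so the lower bound holds for that benchmark too.

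By (9), if the experiments respect a box constraint on the inputs, some vertex of the box has exponentially small depth. For dynamics that vary between experiments, any such excitation law therefore leaves a task whose sample complexity is exponential in the horizon.

### D. Scenarios for fixed dynamics

The plants in Theorem 7 have a random $G$. If $G$ is fixed, different experiments can be combined by superposition, and the depth condition can be dropped. The following procedure is a noisy form of randomized norm estimation [23].

**Algorithm 8 (Probing).** Fix an amplitude $h>0$, a radius $\rho>0$ and integers $L,M\ge1$.

1. For $l=1,\dots,L$, draw $\bar v^l$ independently and uniformly from $[-h,h]^p$.
2. Run $M$ new independent experiments with input $\bar v^l$ and $M$ with input $-\bar v^l$. Let $\bar r^l$ be half the difference of the two average residuals.
3. Set $w_j=\frac{3\rho}{h}\max_l|\bar r^l_j|$ and $W=\prod_{j=1}^q[-w_j,w_j]$.
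4. Solve (3) with $g$ replaced by $g_W(s,r)=\max_{w\in W}g(s,r+w)$.

The program remains convex. For affine constraints, the maximum over $W$ adds a weighted $1$-norm to each row. Write $D_j$ for the $j$-th row of $D$.

**Theorem 9.** *Let $G$ be fixed and let Assumption 2 hold. Let the pairs $(\xi^i,v^i)$, $i=1,\dots,N$, be i.i.d. with $N\ge d$, where $v^i$ may be zero or may depend on $\xi^i$. Suppose that $\sup_{u\in U}\|u-v^i\|\le\rho$ almost surely, and that the program of Algorithm 8 is well posed. Then its solution $s^\star$ has the following properties.*

*(i) For every law of $\xi$, every $\hat G$ and every $h>0$,*
$$\Pr\{V(s^\star)>\varepsilon\}\le\mathcal B_{N,d}(\varepsilon)+q\,2^{-L}.$$

*(ii) If $\xi_j$ has finite variance $\sigma_j^2$, then*
$$\mathbb E\,w_j^2\le3L\rho^2\Big(\|D_j\|^2+\frac{3\sigma_j^2}{2Mh^2}\Big).$$

*(iii) Fix the $N$ pairs, and let $S$ be compact and $f$ continuous. Suppose that (3) with the exact model is convex, has a strictly feasible point and has a unique solution $s^{\rm ex}$. Then $s^\star\to s^{\rm ex}$ as $\hat G\to G$ and $\max_jw_j\to0$.*

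*Proof.* We have $\bar r^l=D\bar v^l+\bar\xi^l$, where the noise $\bar\xi^l$ is independent of $\bar v^l$.

*(i)* Every hyperplane section of the unit cube has volume at most $\sqrt2$ [24]. If $D_j\ne0$, the density of $D_j\bar v^l$ is thus bounded by $\sqrt2/(2h\|D_j\|)$. Adding independent noise preserves this bound, so
$$\Pr\{|\bar r^l_j|<h\|D_j\|/3\}\le\sqrt2/3<1/2 .$$
By independence over $l$ and a union bound, $w_j\ge\rho\|D_j\|$ for all $j$ with probability at least $1-q2^{-L}$.

On this event, let $(\xi,v)$ be a new pair with $g_W(s,\xi+Dv)\le0$. For every $u\in U$ we have $D(u-v)\in W$, and hence $g(s,\xi+Du)\le0$. Lemma 5 gives
$$V(s)\le\Pr\{g_W(s,\xi+Dv)>0\mid W\}\qquad\text{for all }s.$$
Theorem 3, applied conditionally on $W$, proves (i).

*(ii)* Bound the maximum over $l$ by the sum, and use $\mathbb E(\bar r_j^l)^2=h^2\|D_j\|^2/3+\sigma_j^2/(2M)$.

*(iii)* The $N$ constraint functions converge uniformly on $S$ to those of the exact program. Every limit point of $s^\star$ is therefore feasible for that program. If $\bar s$ is strictly feasible for it and $t\in(0,1]$, then $(1-t)s^{\rm ex}+t\bar s$ is eventually feasible in Algorithm 8. Letting $t\to0$ shows that every limit point is optimal, and so equals $s^{\rm ex}$. ∎

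With $M=1$, an additional confidence loss $\beta'$ costs $2\lceil\log_2(q/\beta')\rceil$ experiments beyond the count for a known model. A small margin $W$ requires a good model and a larger $M$, but the guarantee requires neither.

### E. Recursive feasibility from a single trajectory

If the state is measured, depth can be used one step at a time, in a space whose dimension does not depend on the horizon. Consider
$$x_{k+1}=A_kx_k+B_ku_k+\eta_k,$$
where the triples $\omega_k=(A_k,B_k,\eta_k)$ are i.i.d. with arbitrary law $\mathbb P$, and $\omega_k$ is independent of everything up to and including $z_k=(x_k,u_k)$. The data may be generated by any causal controller.

Before collecting the data, fix a model $(\hat A,\hat B)$, a convex score $\varphi:\mathbb R^n\to\mathbb R$ and a nonempty compact set $Z$ of admissible state-input pairs. For $\omega=(A,B,\eta)$ and $z=(x,u)$, write
$$r(\omega,z)=\eta+(A-\hat A)x+(B-\hat B)u .$$
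The residuals $r_k=r(\omega_k,z_k)$ are observed, and so is the depth count
$$\kappa_N=\min_{z\in Z}\ \min_b\ \big|\{k<N:\ b^\top(z_k-z)\ge0\}\big|.$$

**Theorem 10.** *In this setting, fix integers $\kappa\ge1$ and $0\le j\le\kappa\varepsilon$. Let $\rho_N$ be the $(j+1)$-th largest of $\varphi(r_0),\dots,\varphi(r_{N-1})$, and put $R_N=\{r:\varphi(r)\le\rho_N\}$. With probability at least*
$$1-e^{-\kappa\varepsilon}(e\kappa\varepsilon/j)^j,$$
*where the last factor is $1$ if $j=0$, every $N$ with $\kappa_N\ge\kappa$ satisfies*
$$\mathbb P\{r(\omega,z)\in R_N\text{ for all }z\in Z\}\ge1-\varepsilon.\tag{10}$$

*Proof.* Let $\bar\varphi(\omega)=\max_{z\in Z}\varphi(r(\omega,z))$ and $\rho_*=\inf\{t:\mathbb P\{\bar\varphi>t\}\le\varepsilon\}$. Then
$$\mathbb P\{\bar\varphi>\rho_*\}\le\varepsilon\le\mathbb P\{\bar\varphi\ge\rho_*\}.$$
Put $\pi(z)=\mathbb P\{\varphi(r(\omega,z))\ge\rho_*\}$, and let $X_N$ count the indices $k<N$ with $\varphi(r_k)\ge\rho_*$. If (10) fails, then $\rho_N<\rho_*$, so $X_N\le j$.

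Fix a realized sequence $z_0,\dots,z_{N-1}$ with $\kappa_N\ge\kappa$. Take any $\omega$ with $\bar\varphi(\omega)\ge\rho_*$. Let $z\in Z$ attain $\bar\varphi(\omega)$, and let $b$ be a subgradient of $\varphi(r(\omega,\cdot))$ at $z$. At least $\kappa$ of the points satisfy $b^\top(z_k-z)\ge0$, and each of them has $\varphi(r(\omega,z_k))\ge\rho_*$. Integrating over $\omega$ gives the pathwise bound
$$\sum_{k<N}\pi(z_k)\ge\kappa\varepsilon .$$

Let $t=j/(\kappa\varepsilon)\in[0,1]$, with $0^0=1$. Given the past, the increment $X_{k+1}-X_k$ is Bernoulli with parameter $\pi(z_k)$. Since $1-(1-t)\pi\le e^{-(1-t)\pi}$, the process
$$t^{X_N}\exp\Big((1-t)\sum_{k<N}\pi(z_k)\Big)$$
is a nonnegative supermartingale starting at $1$. If (10) fails for some $N$ with $\kappa_N\ge\kappa$, the process reaches $t^je^{\kappa\varepsilon-j}$. By Ville's maximal inequality, this has probability at most $t^{-j}e^{j-\kappa\varepsilon}$, which is the stated bound. ∎

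For $j=0$, it suffices to collect data until $\kappa_N\ge\frac1\varepsilon\ln\frac1\beta$. Suppose a robust MPC law, as in [1], [2], is then designed for the model $(\hat A,\hat B)$, the disturbance set $R_N$ and the constraint set $Z$. On its feasible set $X_f$ it returns inputs with
$$(x,u)\in Z,\qquad \hat Ax+\hat Bu+R_N\subseteq X_f .$$
When (10) holds, the true plant moves from any state in $X_f$ to $X_f$ with conditional probability at least $1-\varepsilon$. Starting in $X_f$, it thus remains feasible and satisfies the constraints for $H$ further steps with probability at least $(1-\varepsilon)^H$. Guarantees of this form were known when the disturbance samples have the law met in operation [14], [25]. Here the matrices are unknown and that law changes with the controller.

## V. Numerical example

The following example can be solved by hand. Let $T=1$ and $y=u+\eta$, with $\eta$ uniform on $[-0.02,0.02]$. We maximize $u$ subject to $y\le1$ and $|u|\le1.25$. The best input that is always safe is $0.98$. We use the wrong model $\hat G=0.8$, so that $r^i=\eta^i+0.2v^i$.

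First let $v=\pm0.5$ with equal probabilities. This input is persistently exciting, but $\alpha=0$. All residuals are at most $0.12$, so the SP returns $u\ge1.1$. The true constraint is violated with probability one, for every $N$.

Now let $v=\pm1.25$, so that $\alpha=1/2$. By (7), $N=225$ experiments certify $\varepsilon=0.1$ with $\beta=10^{-5}$. As $N$ grows, the solution tends to $0.9125$. With the better model $\hat G=0.98$ it tends to about $0.974$, under the same certificate.

For a comparison of sample sizes, take the values $d=26$, $q=10$, $\varepsilon=0.1$ and $\beta=10^{-5}$ of [13]. There, $523$ scenarios suffice for a known model, and $1776$ give the chance constraint on a set of models of probability $0.7$. By Theorem 6, the same $1776$ experiments give the chance constraint on the true plant if $\alpha\ge0.3$. Gaussian excitation with $\sigma=1.91\rho$ achieves this depth. For fixed dynamics, Theorem 9 needs $523+40M$ experiments for confidence $1-2\cdot10^{-5}$.

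## VI. Conclusions and future work

For linear plants and convex constraints, a scenario program built on the residuals of any causal linear model certifies the true closed loop, provided that the admissible inputs have positive depth in the randomized excitation. If the dynamics vary between experiments, the reciprocal of this depth is, up to constants, the worst-case price in data for not knowing them. If the dynamics are fixed and the inputs bounded, weak probing replaces that price by a margin and logarithmically many experiments.

Our lower bound concerns data collected in one batch, and the optimal sample complexity with adaptively chosen experiments remains open. It would also be useful to obtain the vanishing margin of Theorem 9 from a single trajectory that stays inside the constraints.

## References

[1] D. Q. Mayne, M. M. Seron, and S. V. Raković, "Robust model predictive control of constrained linear systems with bounded disturbances," *Automatica*, vol. 41, 2005.

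[2] P. J. Goulart, E. C. Kerrigan, and J. M. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, vol. 42, 2006.

[3] J. Teutsch, S. Kerz, D. Wollherr, and M. Leibold, "Sampling-based stochastic data-driven predictive control under data uncertainty," arXiv:2402.00681.

[4] H. Balim, A. Carron, M. N. Zeilinger, and J. Köhler, "From data to predictive control: A framework for stochastic linear systems with output measurements," arXiv:2407.17277.

[5] J. Teutsch and M. Leibold, "Stochastic data-driven predictive control of linear systems with sub-Gaussian disturbances using causal predictors," arXiv:2609.26416.

[6] M. Urkmez and S. Heshmati-Alamdari, "Distributionally robust data-driven predictive control for stochastic LTI systems," arXiv:2605.07589.

[7] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Automat. Control*, vol. 51, 2006.

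[8] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, 2008.

[9] M. C. Campi and S. Garatti, *Introduction to the Scenario Approach*. SIAM, 2018.

[10] M. Prandini, S. Garatti, and J. Lygeros, "A randomized approach to stochastic model predictive control," in *Proc. IEEE CDC*, 2012.

[11] G. Schildbach, L. Fagiano, C. Frei, and M. Morari, "The scenario approach for stochastic model predictive control with bounds on closed-loop constraint violations," *Automatica*, vol. 50, 2014.

[12] S. Zieglmeier, N. Recke, and M. Hudoba de Badyn, "Scenario-based data-enabled predictive control: Robustification via the scenario approach," arXiv:2607.04165.

[13] F. Micheli and J. Lygeros, "Scenario-based stochastic MPC for systems with uncertain dynamics," arXiv:2207.12517.

[14] G. C. Calafiore, "Collective tube model predictive control with distribution-free joint safety certificates," arXiv:2609.26339.

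[15] L. Lützow, M. J. Kochenderfer, and M. Althoff, "Data-driven identification of uncertainty sets with conformance guarantees," arXiv:2611.31127.

[16] R. J. Tibshirani, R. F. Barber, E. J. Candès, and A. Ramdas, "Conformal prediction under covariate shift," in *Proc. NeurIPS*, 2019.

[17] A. Srinivasan, A. Leeman, and G. Chou, "Safety beyond the training data: Robust out-of-distribution MPC via conformalized system level synthesis," arXiv:2602.12047.

[18] O. Mirzaeedodangeh, E. Shekhtman, N. Matni, and L. Lindemann, "Robust conformal CBF and CLF controllers via iterative policy updates," arXiv:2606.15366.

[19] J. W. Tukey, "Mathematics and the picturing of data," in *Proc. International Congress of Mathematicians*, vol. 2, 1975.

[20] A. Nemirovski and A. Shapiro, "Scenario approximations of chance constraints," in *Probabilistic and Randomized Methods for Design under Uncertainty*. Springer, 2006.

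[21] A. Ben-Tal, S. Boyd, and A. Nemirovski, "Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems," *Math. Program.*, vol. 107, 2006.

[22] P. J. Rousseeuw and I. Ruts, "The depth function of a population distribution," *Metrika*, vol. 49, 1999.

[23] J. D. Dixon, "Estimating extremal eigenvalues and condition numbers of matrices," *SIAM J. Numer. Anal.*, vol. 20, 1983.

[24] K. Ball, "Cube slicing in $\mathbb R^n$," *Proc. Amer. Math. Soc.*, vol. 97, 1986.

[25] Y. Gao, S. Yan, J. Zhou, M. Cannon, A. Abate, and K. H. Johansson, "Learning-based rigid tube model predictive control," arXiv:2304.05105.
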